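# The Exact Price of Independent Training for Ensembles Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a deep ensemble are trained independently, so under misspecification they can all make the same mistake. We determine, up to universal constants, what this collective blindness must cost. Consider $n$ observations, a class of $e^d$ predictors, and $M$ members that minimize separate objectives over the class without seeing one another. The objectives may use any losses, sample weights, labels and synthetic inputs, and the members may be combined by any rule. For large $n$, the minimax excess risk at confidence $1-\delta$ is of order $(1+\kappa)d/n$. Here $\kappa=M\delta^{-2/(M-1)}$ when $M\le L=\log(1/\delta)$, and $\kappa=L/\log(eM/L)$ otherwise. We also give the rate for every $n\ge d\gtrsim L$. Thus, for large $n$, independent training needs $\delta^{-\Theta(1)}$ members to match two members trained in sequence. The rate is attained by perturbing the objectives and averaging the two members that disagree most. For ensembles that only resample the data, we find an exact threshold: the smallest achievable worst-case probability of collective blindness is $2^{1-M}$, however the members are weighted.

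## 1 Introduction

A model class is misspecified when the true function lies outside it (White, 1982). The natural goal is then to predict as well as the best element of the class. This is delicate for a nonconvex class, such as the networks of a fixed architecture. Two very different elements can have nearly equal risk, and choosing between them costs an excess risk of order $n^{-1/2}$ (Lee et al., 1998). Combining elements avoids the choice. With $e^d$ candidates, excess risk $O(d/n)$ is attainable with probability $1-e^{-d}$ (Audibert, 2007). However, the classical procedures with this guarantee fit their components jointly or in sequence, whereas deep ensembles train them independently.

The paper *Weighted Deep Ensemble Under Misspecification* (Anonymous; WDE below) calls the resulting danger "collective blindness". It fits ensemble weights on validation data and compares the result with the best member and with the best weights. Both benchmarks are defined by the trained members, so both are poor when all members share a mistake. This leaves open the question that motivates WDE: **how far can an ensemble of $M$ independently trained, misspecified models be trusted?**

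We answer this question with the best element of the whole class as the benchmark. Table 1 shows the answer for large $n$.

| Training scheme | Excess risk at confidence $1-\delta$ |
|---|---|
| Resampling, $M<1+\log_2(1/\delta)$ | $n^{-1/2}$ |
| Best independent scheme, $2\le M\le L$ | $M\delta^{-2/(M-1)}\,d/n$ |
| Best independent scheme, $M>L$ | $\{1+L/\log(eM/L)\}\,d/n$ |
| Two members in sequence (known) | $d/n$ |

Table 1: Worst-case orders, with $L=\log(1/\delta)$. The first row shows only the dependence on $n$.

Our contributions are the following.

(1) We construct an independently trained weighted ensemble and bound its excess risk in all four parameters $n,d,M,\delta$, for regression and classification (Theorem 1).

(2) We prove a matching lower bound for every scheme that trains its members independently on additive objectives, with any combination rule (Theorem 2). It follows that independent training attains the unrestricted minimax rate if and only if $\log(1/\delta)=O(d^2/n+\log M)$.

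(3) We show that resampled ensembles can be collectively blind with probability arbitrarily close to $2^{1-M}$, even with oracle weights, and that this value is exact (Theorem 3).

## 2 Related Work

**Misspecification.** Competing with the best of $e^d$ functions is known as model selection aggregation, and its minimax rate is $d/n$ (Tsybakov, 2003). The star estimator (Audibert, 2007), the procedure of Lecué & Mendelson (2009) and $Q$-aggregation (Lecué & Rigollet, 2014) attain this rate with high probability. Mendelson (2019) showed that midpoints of two functions suffice, and we use the same gain from convexity. Exponential weights are optimal in expectation at a large constant temperature, but not in probability (Høgsgaard et al., 2026). These methods either couple their components or inspect the entire class.

**Ensemble Learning.** Independent members are usually obtained by resampling (Breiman, 1996), label noise (Breiman, 2000) or random initialization (Lakshminarayanan et al., 2017). The link between disagreement and the gain from averaging goes back to Krogh & Vedelsby (1995), and Eaton et al. (2026) use it to bound disagreement between independent runs. In realizable classification, votes of independently trained members have strong guarantees (Larsen, 2023; Aden-Ali et al., 2024; Montasser, 2026). The lower bounds closest in spirit to ours concern parallel boosting (Karbasi & Larsen, 2024; Lyu et al., 2024). There the base learner is weak and adversarial, whereas ours is an exact minimizer. The probability $2^{1-M}$ appears for a scalar parameter in the convex hull confidence intervals of Kuchibhotla et al. (2024). Our lower bound borrows the pigeonhole argument of discrepancy theory (Beck, 1981; Spencer, 1985).

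## 3 Methodology

### 3.1 Problem Setup

We observe independent samples $Z_i=(X_i,Y_i)$, $i\le n$, from an unknown law $P$, with inputs in a Euclidean space. Predictors take values in a convex set. For a loss $\ell$, write $\ell_f(x,y)=\ell(f(x),y)$ and $R(f)=P\ell_f$.

The class $\mathcal F$ is a list of at most $e^d$ predictors. For example, an architecture whose parameters occupy $k$ bits has $d=k\log 2$. Let $f^*$ minimize $R$ over $\mathcal F$, and define the excess risk
$$E(f)=R(f)-R(f^*).$$
We assume no relation between $P$ and $\mathcal F$, so all three forms of misspecification in WDE are allowed.

**Condition 1.** *The loss takes values in $[0,1]$, and*
$$\ell\Big(\frac{u+v}2,y\Big)\le\frac{\ell(u,y)+\ell(v,y)}2-\frac{\{\ell(u,y)-\ell(v,y)\}^2}{16}.$$

This covers two tasks.

(i) Regression: $\ell(u,y)=(u-y)^2/4$ on $[-1,1]^2$. The convexity gap is $(u-v)^2/16$, and the loss is 1-Lipschitz.

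(ii) Classification: $\ell(u,y)=-B^{-1}\log u_y$, with predicted probabilities at least $e^{-B}$ and $B\ge1$. For a loss difference $t\in[-1,1]$, the gap is $B^{-1}\log\cosh(Bt/2)\ge\log\cosh(t/2)\ge t^2/16$.

**Condition 2.** *$M\ge2$, $\delta\le1/2$ and $n\ge d\ge C_0L$, where $L=\log(1/\delta)$ and $C_0$ is a sufficiently large universal constant.*

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

### 3.2 Independent Training

**Definition 1** (Independent Scheme). *Using the data and internal randomness, an independent scheme writes down $M$ objectives*
$$\Phi_m(f)=\sum_{x\in A_m}\varphi_{m,x}(f(x)),$$
*where the $A_m$ are finite sets of inputs and the $\varphi_{m,x}$ are arbitrary real functions. Member $\widehat f_m$ is the first minimizer of $\Phi_m$ in $\mathcal F$. The output $\widehat f$ is any predictor computed from the data, the randomness and the functions $\widehat f_1,\dots,\widehat f_M$. The scheme knows $n,d,M,\delta$ and $\ell$, and has no other access to $\mathcal F$.*

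**Example.** The objectives may involve bootstrap weights, negative weights, noisy labels, data augmentation, or a different loss for each member. The output may use validation weights, input-dependent weights or a meta-learner. As in WDE, training is modeled as exact minimization.

**Definition 2** (Resampling Scheme). *A resampling scheme is an independent scheme with $\Phi_m(f)=\sum_iv_{mi}\ell_f(Z_i)$, where the vectors $v_m$ are nonnegative, nonzero and jointly independent of the data. Its output is a convex combination of the members, with weights that may depend on the data.*

**Example.** This includes bagging, subsampling, cross-validation folds, and the WDE estimator with a common class for all members.

Let $\varepsilon^*(n,d,M,\delta)$ be the infimum of all $\varepsilon$ for which some independent scheme has $\Pr\{E(\widehat f)>\varepsilon\}\le\delta$ for every $\mathcal F$ and $P$.

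### 3.3 Perturbed Weighted Ensemble

**Model training.** Split the data into parts $T_1,T_2,T_3$ of size $N=\lfloor n/3\rfloor$, with empirical measures $P_1,P_2,P_3$. Draw independent standard normal variables $G_{mi}$ for $m\le M$ and $i\in T_3$. If $M\le C_1L$, where $C_1$ is a universal constant, *center* them by subtracting their average over $m$. For a noise level $\tau\ge0$, let
$$\widehat f_m=\arg\min_{f\in\mathcal F}\Big\{P_{m\wedge2}\,\ell_f+\frac\tau N\sum_{i\in T_3}G_{mi}\,\ell_f(Z_i)\Big\}.$$
So the first member is fitted to $T_1$ and the others to $T_2$. Centering ensures that if the noise pushes one member toward a mistake, it pushes another away from it.

**Weight choice criterion.** Put weight $1/2$ on each of two members $m,m'$ that maximize $P_3(\ell_{\widehat f_m}-\ell_{\widehat f_{m'}})^2$.

### 3.4 Error Bounds

Define
$$\kappa=\begin{cases}M\delta^{-2/(M-1)},&M\le L,\\[2pt] L/\log(eM/L),&M>L,\end{cases}\qquad \psi=\frac dn+\sqrt{\frac1n\min\Big\{L,\;M\log\Big(1+\frac{\kappa^2d^2}{Mn}\Big)\Big\}}.$$

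**Theorem 1.** *Under Conditions 1 and 2, there is a noise level $\tau=\tau(n,d,M,\delta)$ for which the perturbed weighted ensemble, with at most $M$ members, satisfies*
$$\Pr\{E(\widehat f)>C\psi\}\le\delta\quad\text{for every }\mathcal F\text{ and }P.$$

For $n\ge\kappa^2d^2$, the rate is $\psi\asymp(1+\kappa)d/n$. For $M>L$ and every $n$, it is
$$\psi\asymp\frac dn+\min\Big\{\sqrt{\frac Ln},\ \frac{dL}{n\log(eM/L)}\Big\}.$$

When $M\le L$, the factor $\kappa$ has the order of a squared quantile of Student's $t$ distribution with $M-1$ degrees of freedom. The proof explains why. Disagreement among the members pays for their errors, and the ensemble fails only when its spread is small compared with the sampling noise.

### 3.5 Optimality Under Model Misspecification

The next theorem is our main result. It shows that no independent scheme improves on Theorem 1.

**Theorem 2.** *Under Condition 2, for the regression loss,*
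$$c\,\psi\le\varepsilon^*(n,d,M,\delta)\le C\,\psi.$$
*The same holds for the classification loss with two classes, with $c/B$ in place of $c$.*

The hard class hides its best predictor behind many similar decoys. A member that follows the data closely misses the best predictor whenever the sample is unlucky. A member that departs far from the data finds a decoy that fits its objective better. The proof shows that no collection of $M$ objectives escapes both effects more often than the theorem allows.

**Corollary 1.** *In the setting of Theorem 2, along any sequence of parameters (with $B$ fixed), $\varepsilon^*=O(d/n)$ if and only if $\log(1/\delta)=O(d^2/n+\log M)$.*

Two independent members are therefore optimal when $d\gtrsim\sqrt{nL}$. When $d\ll\sqrt{nL}$, the rate $d/n$ takes $\delta^{-\Theta(1)}$ members. This cost comes from independence alone, as the following variant of the results of Audibert (2007) and Mendelson (2019) shows.

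**Proposition 1.** *Under Conditions 1 and 2, if the second objective may depend on the first member, then two members give $E(\widehat f)\le Cd/n$ with probability at least $1-\delta$.*

The scheme of Section 3.3 uses negative sample weights. Without them, small ensembles face a sharp barrier.

**Theorem 3.** *Let $M\ge2$.*

*(i) For every resampling scheme and $\alpha\in(0,1)$, there is a regression problem with $|\mathcal F|=3$ such that, with probability at least $(1-\alpha)2^{1-M}$, every convex combination of the members has excess risk at least $\alpha/(28M\sqrt n)$.*

*(ii) Under Condition 1, there is a resampling scheme such that, for all $d\ge1$, $t>0$, $\mathcal F$ and $P$,*
$$\Pr\Big\{E(\widehat f)>\frac{CM(d+t+\log M)}n\Big\}\le2^{1-M}+e^{-t}.$$

With $d\ge\log3$ and $M$ fixed, resampling thus attains the rate $1/n$ when $\delta>2^{1-M}$, and only $n^{-1/2}$ when $\delta<2^{1-M}$. At 95% confidence, six resampled members suffice and five do not.

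## 4 Conclusion

We have determined the minimax excess risk of independently trained ensembles in terms of sample size, class size, ensemble size and confidence, and the exact probability of collective blindness under resampling. The analysis assumes bounded losses and exact minimization of additive objectives. The lower bounds are worst-case statements for schemes that treat the class as a black box, so they do not rule out gains from the structure of a particular architecture.

## A Proof of Theorems

### A.1 Lemmas

Let $\rho(f,f')^2=P(\ell_f-\ell_{f'})^2$, and let $\rho_N$ be its empirical version on $N$ samples. For $s\ge d\ge1$, apply Bernstein's inequality to $\ell_f-\ell_{f'}$ and to its square, and take a union bound. With probability at least $1-e^{-s}$, all $f,f'\in\mathcal F$ then satisfy
$$|(P_N-P)(\ell_f-\ell_{f'})|\le C\Big(\rho(f,f')\sqrt{\frac sN}+\frac sN\Big),\qquad|\rho_N(f,f')-\rho(f,f')|\le C\sqrt{\frac sN}.\tag{1}$$

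The first lemma is used for the upper bounds.

**Lemma 1.** *Let $\widehat f_m$ minimize $O_m:\mathcal F\to\mathbb R$. Put $g=\widehat f_1$, $\Delta=\max_{m,m'}\rho(\widehat f_m,\widehat f_{m'})$ and $\eta=\Delta\sqrt\epsilon+\epsilon$, where $\epsilon>0$. Suppose each $O_m-E$ varies by at most $C\eta$ over the members. Let $\widehat f$ be the midpoint of two members at distance at least $\Delta-C\sqrt\epsilon$. Then:*

*(a) $O_m(g)\le\min O_m+2C\eta$ for every $m$;*

*(b) if $E(g)\le b+A\eta$, then $E(\widehat f)\le b+C'\epsilon$, where $C'$ depends only on $A$ and $C$.*

*Proof.* From $O_m(\widehat f_m)\le O_m(\widehat f_{m'})$ we get $E(\widehat f_m)\le E(\widehat f_{m'})+C\eta$. So $E$ varies by at most $C\eta$ over the members, which gives (a). The chosen pair has squared distance at least $\Delta^2/2-C^2\epsilon$. By Condition 1,
$$E(\widehat f)\le b+(A+C)\eta-\Delta^2/32+C^2\epsilon/16.$$
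Maximizing over $\Delta$ gives (b). ∎

The next two lemmas are used for the lower bound. Fix $p\in(0,1/4]$ and $w\in\mathbb R^J$. A *$p$-flip* of $u\in\{\pm1\}^J$ changes each sign independently with probability $p$. Its mean is $\bar u=(1-2p)u$. For $r>0$, define
$$V_r(u)=\max\{\langle w,\mu\rangle:\ \mu\in[-1,1]^J,\ \|\mu-\bar u\|_2\le r\}.$$

**Lemma 2.** *If $h$ is a $p$-flip of $u$, then*
$$\Pr\{\langle w,h\rangle>V_r(u)\}\le\min\{4p/r^2,\ p^{r^2/8}\},\qquad\Pr\{\langle w,h\rangle\ge V_r(u)\}\ge(p/8)^2e^{-r^2/p-3}.$$

*Proof.* The cube and the ball have a common interior point, so convex duality gives
$$V_r(u)=\min_{w=w'+w''}\{\|w'\|_1+\langle w'',\bar u\rangle+r\|w''\|_2\}.\tag{2}$$
For an optimal decomposition, $\langle w,h\rangle>V_r(u)$ implies $\langle w'',h-\bar u\rangle>r\|w''\|_2$. Chebyshev's inequality bounds this probability by $4p/r^2$. The inequality of Kearns & Saul (1998) states that a Bernoulli$(p)$ variable $\beta$ satisfies
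$$\log\mathbb Ee^{t(\beta-p)}\le\frac{(1-2p)t^2}{4\log\{(1-p)/p\}}\quad\text{for all real }t.$$
It bounds the same probability by $\{p/(1-p)\}^{r^2/4}\le p^{r^2/8}$.

For the second claim, let $r'=r+2\sqrt p$. Take a maximizer $\mu$ and an optimal decomposition $w=w'+w''$ for $V_{r'}(u)$. Optimality forces $|\mu_x|=1$ wherever $w'_x\ne0$. Let $\tilde h$ have independent sign coordinates with mean $\mu$. Using the same decomposition in (2) gives
$$\langle w,\tilde h\rangle-V_r(u)\ge\langle w'',\tilde h-\mu\rangle+2\sqrt p\,\|w''\|_2.$$

Split the inner product on the right as $W_1+W_2$, where $W_1$ collects the coordinates with $1-\mu_x^2\le4p$. By Cantelli's inequality, $W_1\ge-2\sqrt p\|w''\|_2$ with probability at least $1/2$. The other coordinates satisfy
$$\mathbb E(\tilde h_x-\mu_x)^4\le4(1-\mu_x^2)\le(1-\mu_x^2)^2/p.$$
Hence $\mathbb EW_2^4\le(\mathbb EW_2^2)^2/p$. Unless $W_2\equiv0$, Hölder's inequality gives
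$$\Pr(W_2\ge0)\ge\frac{(\mathbb E|W_2|)^2}{4\mathbb EW_2^2}\ge\frac{(\mathbb EW_2^2)^2}{4\mathbb EW_2^4}\ge\frac p4.$$
By independence, $\langle w,\tilde h\rangle\ge V_r(u)$ with probability at least $p/8$.

The likelihood ratio of $\tilde h$ with respect to $h$ has second moment
$$\prod_x\Big(1+\frac{(\mu_x-\bar u_x)^2}{4p(1-p)}\Big)\le e^{r'^2/(3p)}\le e^{r^2/p+3}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The last lemma finds, for any $w$, a number between $V_r(u)$ and $V_{2r}(u)$ that has a short description.

**Lemma 3.** *Let $u$ have independent sign coordinates with means in $[-1/2,1/2]$, and let $r_0=\min(r,1)$. There are functions $v(u)$ and $\Lambda(u)\ge0$, and a discrete measure $\pi$ on $\mathbb R$ of mass at most one, such that*
$$V_r(u)\le v(u)\le V_{2r}(u),\qquad\pi(v(u))\ge r_0e^{-\Lambda(u)},\qquad\mathbb E\Lambda(u)\le Ce^{-cr^2}.$$

*Proof.* After changing signs and reordering, assume $w_1\ge\dots\ge w_J\ge0$. Let $I=\{x:u_x=-1\}$ and
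$$k_0=\max_{0\le i\le J}\big(i-8|I\cap[i]|\big),\qquad k=k_0+\lceil32r^2\rceil.$$
The increments of $i-8|I\cap[i]|$ are independent, lie in $[-7,1]$ and have mean at most $-1$. Hoeffding's inequality gives $\Pr(k_0\ge t)\le\sum_{i\ge1}e^{-(t+i)/32}\le Ce^{-t/32}$ for $t\geq 1$.

For each integer $i$, put
$$W_i=\Big(\sum_{x>i}w_x^2\Big)^{1/2},\qquad\sigma_i=\frac1{W_i}\sum_{x>i}w_x(\bar u_x-\mathbb E\bar u_x),$$
with $\sigma_i=0$ if $W_i=0$. Each $\sigma_i$ has $\mathbb E\sigma_i^4\le C$. Therefore $\mathbb E\sigma_k^2\le C\sum_i\Pr(k=i)^{1/2}\le C$.

*The interval is long.* Let $\mu$ attain $V_r(u)$, and let $I'=\{x\in I:\mu_x\le0\}$. Since $\bar u_x\le-1/2$ on $I$, we have $|I\setminus I'|\le4r^2$. Thus $8|I'\cap[i]|\ge i-k$ for all $i\le J$. Summation by parts gives $8\|w_{I'}\|_2^2\ge W_k^2$. If $W_k>0$, adding $r_0w_{I'}/\|w_{I'}\|_2$ to $\mu$ keeps it in the cube. In all cases,
$$V_{2r}(u)\ge V_r(u)+r_0W_k/3.\tag{3}$$

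*The interval is easy to locate.* Let $V_r^{(k)}$ be the analogue of $V_r$ for the first $\min(k,J)$ coordinates. Then
$$0\le V_r(u)-V_r^{(k)}(u)-\sum_{x>k}w_x\bar u_x\le rW_k.$$
Set
$$v=V_r^{(k)}(u)+\sum_{x>k}w_x\mathbb E\bar u_x+z\,r_0W_k/3,$$
where $z$ is the least integer making $v\ge V_r(u)$, and $z=0$ if $W_k=0$. By (3), $v\le V_{2r}(u)$. Also $r_0|z|\le3(|\sigma_k|+r)+1$.

The value $v$ is determined by $k$, the first $\min(k,J)$ signs, and $z$. Give each such triple the mass $4^{-k}(r_0/3)e^{-r_0|z|}$. These masses sum to at most one. Their image $\pi$ satisfies $\pi(v)\ge r_0e^{-\Lambda_0}$, where $\Lambda_0=C(k+|\sigma_k|)$ and $\mathbb E\Lambda_0^2\le C(1+r^4)$. This proves the lemma for $r\le12$.

*Large $r$.* We use the following inequality of Talagrand (1995). For a convex 1-Lipschitz function $H$ of independent variables in $[-1,1]$,
$$\Pr(H\le a)\Pr(H\ge a+t)\le e^{-t^2/16}.$$
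Let $H_v(u)$ be the distance from $\bar u$ to $\{\mu\in[-1,1]^J:\langle w,\mu\rangle\ge v\}$. When this set is nonempty, $H_v$ is convex and 1-Lipschitz. Moreover, $V_t(u)\ge v$ if and only if $H_v(u)\le t$.

Let $v_0$ be a median of $V_{3r/2}(u)$. Applying the inequality to $H_{v_0}$ gives $\Pr(V_{2r}<v_0)\le2e^{-r^2/64}$. Applying it to $H_v$ and letting $v\downarrow v_0$ gives $\Pr(V_r>v_0)\le2e^{-r^2/64}$. So $v_0\in[V_r,V_{2r}]$ except with probability $\alpha=4e^{-r^2/64}\le1/2$.

Use $v_0$ whenever it lies in the interval, and the previous $v$ otherwise. Replace $\pi$ by $\alpha\pi$ plus a mass $1-\alpha$ at $v_0$. We may take $\Lambda=2\alpha$ in the first case and $\Lambda=\log(1/\alpha)+\Lambda_0$ in the second. Then
$$\mathbb E\Lambda\le2\alpha+\alpha\log(1/\alpha)+Cr^2\sqrt\alpha\le Ce^{-cr^2}.\qquad∎$$

### A.2 Proof of Theorem 1

We may assume $M\le e^d$, because $\kappa\le1$ already holds with $\lfloor e^d\rfloor$ members. Write $D(f)=\rho(f,f^*)\le1$, and let $D_3(f)$ be its empirical version on $T_3$. Define
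$$\nu_a(f)=(P_a-P)(\ell_f-\ell_{f^*}),\qquad\Gamma_m(f)=\frac\tau N\sum_{i\in T_3}G_{mi}(\ell_f-\ell_{f^*})(Z_i).$$
Member $m$ minimizes $O_m=E+\nu_{m\wedge2}+\Gamma_m$, and $O_m(f^*)=0$.

By (1) and Gaussian tail bounds, there is an event $\mathcal A$ of probability at least $1-e^{-d}$ with two properties. First, (1) holds on all three parts with $s=2d$. Second, for all $m,f,f'$,
$$|\Gamma_m(f)-\Gamma_m(f')|\le C\tau\{\rho(f,f')\sqrt{d/n}+d/n\}.$$
On $\mathcal A$, Lemma 1 applies with $\epsilon=(1+\tau^2)d/n$. It remains to bound $E(g)$ for $g=\widehat f_1$.

**Step 1: a deterministic rival.** For integers $1\le k\le\lceil\sqrt d\rceil$, let $t_k=2k/\sqrt N$, so that $t_k\le C\sqrt{d/n}$. Let $f_k$ maximize $D(f)$ over $\{f\in\mathcal F:E(f)\le2t_kD(f)\}$. This function does not depend on the data.

Let $\mathcal B_k$ be the event that $|\nu_a(f)|\le t_kD(f)+t_k^2$ for the four pairs
$$(a,f)=(2,\widehat f_1),\ (1,\widehat f_2),\ (1,f_k),\ (2,f_k).$$
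In each pair, $f$ is independent of $T_a$ given $(T_3,G)$. Bernstein's inequality gives
$$\Pr(\mathcal B_k^c\mid T_3,G)\le8e^{-k^2}.\tag{4}$$

On $\mathcal A\cap\mathcal B_k$, we have $\nu_a(g)\ge-t_kD(g)-C\eta$ for $a=1,2$. For $a=1$, this uses $\nu_1(g)\ge\nu_1(\widehat f_2)-C\eta$ and $D(\widehat f_2)\le D(g)+\Delta$. Lemma 1(a) now yields
$$E(g)+\Gamma_m(g)\le\min O_m+t_kD(g)+C_*\eta\quad\text{for all }m,\tag{5}$$
with $C_*$ universal. Fix a sufficiently large universal constant $A\ge2C_*$.

**Step 2: centered noise.** Here $\sum_m\Gamma_m=0$. Average (5) over $m$ and use $\min O_m\le\min\{0,O_m(f_k)\}$. With $x_-=\max(-x,0)$, this gives
$$E(g)+\frac1M\sum_m\{O_m(f_k)\}_-\le t_kD(g)+C_*\eta.\tag{6}$$
In particular, $E(g)\le t_k+A\eta$.

Suppose that $E(g)>A\eta$. Then (6) gives $E(g)\le2t_kD(g)$. By the definition of $f_k$,
$$D(f_k)\ge D(g)\ge\frac{A\epsilon}{2t_k}\ge cA\sqrt{d/n}.$$
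For $A$ large, it follows that $t_k\le D(f_k)\le2D_3(f_k)$. Consequently $O_m(f_k)\le4t_kD(f_k)+\Gamma_m(f_k)$. Combining this with (6) gives
$$\frac1M\sum_m|\Gamma_m(f_k)|=\frac2M\sum_m\{\Gamma_m(f_k)\}_-\le10t_kD(f_k)\le\frac{40kD_3(f_k)}{\sqrt N}.$$

Let $\mathcal S_k$ be the event that $D_3(f_k)>0$ and that the first expression in this display is at most the last. It depends only on $(T_3,G)$. Given $T_3$,
$$\Gamma_m(f_k)=\tau D_3(f_k)N^{-1/2}(\zeta_m-\bar\zeta)$$
for independent standard normal variables $\zeta_m$. The vector $(\zeta_m-\bar\zeta)_{m<M}$ has density at most $\sqrt M(2\pi)^{-(M-1)/2}$. The $\ell_1$ ball of radius $Mx$ in $\mathbb R^{M-1}$ has volume at most $(4ex)^{M-1}$. Hence $\Pr(\mathcal S_k)\le\min(1,Ck/\tau)^{M-1}$.

Let $K$ be the first $k$ for which $\mathcal B_k$ holds. By (4), it exists except with probability $8e^{-d}$, and $\Pr(K=k\mid T_3,G)\le8e^{-(k-1)^2}$. Fix $z\ge0$. If $\mathcal A$ holds, $K$ exists and $E(g)>2z/\sqrt N+A\eta$, then $K>z$ and $\mathcal S_K$ holds. We sum over $k>z$, using $(k-1)^2\ge3k^2/4-3$ and $\sum_ke^{-k^2/4}k^{M-1}\le(C\sqrt M)^{M-1}$. Lemma 1(b) then gives
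$$\Pr\Big\{E(\widehat f)>C\Big(\frac{(1+\tau^2)d}n+\frac z{\sqrt n}\Big)\Big\}\le9e^{-d}+Ce^{-z^2/2}\min\Big\{1,\frac{C\sqrt M}\tau\Big\}^{M-1}.\tag{7}$$

Condition 2 gives $9e^{-d}\le\delta/2$. Put $q=\kappa d/\sqrt{Mn}$. For a large constant $C'$, each of the following choices makes the right side of (7) at most $\delta$.

- For any $M$, take $\tau=0$ and $z=C'\sqrt L$. The error is $O(d/n+\sqrt{L/n})$.
- For $M\le C_1L$, take $\tau^2=C'M\delta^{-2/(M-1)}\asymp\kappa$ and $z=0$. The error is $O((1+\kappa)d/n)$.
- For $M\le L$ and $q\ge1$, take $\tau^2=C'\kappa/q$ and $z^2=M\log q$. The error is $O(d/n+\sqrt{M(1+\log q)/n})$.

The best of these choices gives $O(\psi)$ whenever $M\le C_1L$.

**Step 3: uncentered noise.** Let $M>C_1L$ and $\lambda=\log(eM/L)$. Take $k=\lceil\sqrt{L+\log32}\rceil$ and $\tau^2=8k^2/\lambda\asymp\kappa$. By (4), $\Pr(\mathcal B_k^c)\le\delta/4$.

On $\mathcal A\cap\mathcal B_k$, we have $t_kD(g)\le t_kD_3(g)+Cd/n$. If $E(g)>A\eta$, then (5) forces $\Gamma_m(g)<t_kD_3(g)$ for every $m$. Given the data and the noise of the first member, the variables $\Gamma_m(g)$, $m\ge2$, are independent centered normals with variance $\tau^2D_3(g)^2/N$. A standard normal exceeds $x\ge0$ with probability at least $ce^{-x^2}$. So the probability that all these inequalities hold is at most
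$$\exp\{-c(M-1)e^{-\lambda/2}\}\le\exp(-c\sqrt{ML})\le\delta/4,$$
provided $C_1$ is large. Lemma 1(b) gives error $O((1+\kappa)d/n)$ with probability at least $1-\delta$. Taking the better of this choice and $\tau=0$ completes the proof. ∎

### A.3 Proof of Theorem 2

The upper bound is Theorem 1. We prove the lower bound for regression and treat classification at the end.

**Step 1: the term $d/n$.** This step is classical (Tsybakov, 2003). Let $X$ be uniform on $\{\pm1\}^{\lfloor e^d\rfloor}$, identified with a finite set of inputs. Let $\mathcal F=\{x\mapsto ax_k\}$ with $a^2=d/(16n)$. Let $Y\in\{\pm1\}$ have conditional mean $aX_k$ for a uniformly random index $k$.

The sample carries at most $na^2=d/16$ nats about $k$. By Fano's inequality, the element of $\mathcal F$ nearest to $\widehat f$ is wrong with probability above $1/2$. In that case $E(\widehat f)\ge a^2/8$. Hence $\varepsilon^*\ge cd/n$.

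Since $\psi\le(1+\kappa)d/n$, this settles the cases $L<10$ and $\log(eM/L)>L$, in which $\kappa$ is bounded. We exclude them from now on.

**Step 2: a random problem.** Let $r>0$ and $\gamma\in(0,1/8]$ be parameters. Put $p=16r^2/d$ and $b=\min(1/8,\gamma/p)$. Assume
$$r\ge\delta,\qquad p\le1/4,\qquad M\min\{64/d,\ p^{r^2/8}\}\le1/8.\tag{8}$$

Take $J$ inputs, labeled $1,\dots,J$. Independently for each $x$, draw three independent signs $y(x),\xi'(x),\xi(x)$ with means $0$, $b$ and $\theta=b+\gamma$. Let $X$ be uniform on these inputs, and let $Y=y(X)$.

Put $u=y\xi'$ and $s=y\xi$. The *decoys* $h_1,\dots,h_K$ are independent $p$-flips of $u$, with $K=\lfloor e^d\rfloor-1$. The class is
$$\mathcal F=(bh_1,\dots,bh_K,bs),$$
extended by zero to all other inputs. Fix an independent scheme, and call its run *blind* if no member is the last entry of this list.

Let $\widehat f^{\,0}$ be the output of the same scheme, with the same data and randomness, on the list of decoys alone. On a blind run, $\widehat f=\widehat f^{\,0}$. Condition on the data, the randomness, $u$ and the decoys. The labels $y(x)$ at unsampled inputs are then independent with means $bu(x)$, while $\widehat f^{\,0}$ is fixed. By Chebyshev's inequality, as $J\to\infty$,
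$$R(\widehat f^{\,0})\ge\frac{1-b^2}4-o_p(1),\qquad R(bs)=\frac{1-b^2-2b\gamma}4+o_p(1).$$
Suppose the run is blind with probability at least $2\delta$ for every $J$. Then some realization of the problem has $\Pr\{E(\widehat f)>b\gamma/4\}>\delta$. If this holds for every scheme, we obtain
$$\varepsilon^*\ge c\min\{\gamma,\ \gamma^2d/r^2\}.\tag{9}$$

**Step 3: a symmetric reference law.** From now on, condition only on the data and the scheme's randomness. Let $S$ be the set of sampled inputs. Every function in $\mathcal F$ takes the values $\pm b$ on $[J]$, so each objective is affine on $\mathcal F$. Member $m$ therefore maximizes $\langle w^m,\cdot\rangle$ for a fixed vector $w^m\in\mathbb R^J$. Write $V_r^m$ for the corresponding function $V_r$.

Under the conditional law $\mathbb P$, the pairs $(u(x),s(x))$ are independent across $x$. For $x\in S$, the two signs are independent with means $by(x)$ and $\theta y(x)$. For $x\notin S$, they are uniform with correlation $b\theta$.

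Define a second law $\mathbb Q$ as follows. For $x\in S$, put $a(x)=by(x)$. For $x\notin S$, put $a(x)=\pm\sqrt{b\theta/(1-2p)}$ with an independent uniform sign. In both cases $|a(x)|\le1/4$. Given $a$, let $u$ and $\tilde u$ be independent sign vectors, each having independent coordinates with means $a(x)$. Let $s$ be a $p$-flip of $\tilde u$, and generate the decoys from $u$ as before.

The laws of $(u,s,h_1,\dots,h_K)$ under $\mathbb P$ and $\mathbb Q$ differ only in the mean of $\xi=ys$ on $S$. Under $\mathbb Q$, this mean is $\theta_0=(1-2p)b$, and $0<\theta-\theta_0\le3\gamma$. Thus
$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{x\in S}\log\frac{1+\theta\xi(x)}{1+\theta_0\xi(x)}\ge-10n\gamma^2+\beta\sum_{x\in S}\{\xi(x)-\theta_0\},\tag{10}$$
where $\beta=\operatorname{artanh}\theta-\operatorname{artanh}\theta_0\in[0,4\gamma]$. Here we used that each summand is affine in $\xi(x)$, and we bounded its Kullback–Leibler divergence by $(\theta-\theta_0)^2/(1-\theta^2)$.

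**Step 4: the pigeonhole argument.** Work under $\mathbb Q$, given $a$. Apply Lemma 3 to each of $w^2,\dots,w^M$, obtaining $v_m,\Lambda_m,\pi_m$. Let $\mathcal G$ be the set of sign vectors $u$ such that
$$\sum_{m\ge2}\Lambda_m(u)\le4\sum_{m\ge2}\mathbb E\Lambda_m\quad\text{and}\quad\sum_{x\in S}\{y(x)u(x)-b\}\ge-2\sqrt n.$$
By the inequalities of Markov and Chebyshev, $\mathcal G$ has probability at least $1/2$.

On $\mathcal G$, the vector $(v_2,\dots,v_M)$ has mass at least $e^{-T}$ under $\pi_2\otimes\dots\otimes\pi_M$, where
$$T=(M-1)\{\log(1/r_0)+Ce^{-cr^2}\}.$$
So this vector takes at most $e^T$ values on $\mathcal G$. By Cauchy–Schwarz, with probability at least $e^{-T}/4$, both $u$ and $\tilde u$ lie in $\mathcal G$ and give the same vector.

This event is symmetric in $u$ and $\tilde u$. We may therefore also require $V_r^1(\tilde u)\le V_r^1(u)$, at the cost of a factor $1/2$. With probability at least $e^{-T}/8$, we then have
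$$\tilde u\in\mathcal G\quad\text{and}\quad V_r^m(\tilde u)\le V_{2r}^m(u)\ \text{ for all }m.\tag{11}$$

Given $u$ and $\tilde u$ satisfying (11), consider three events.

- For all $m$, $\langle w^m,s\rangle\le V_r^m(\tilde u)$. This fails with probability at most $1/8$, by Lemma 2 and (8).
- For all $m$, some decoy has $\langle w^m,h_k\rangle\ge V_{2r}^m(u)$. By Lemma 2, each decoy succeeds with probability at least $(p/8)^2e^{-d/4-3}$. This is at least $e^{-d/2}$, since $r\ge\delta$ and $d\ge C_0L$. As $M\le Le^L\le e^d$, the event fails with probability at most $M\exp(-Ke^{-d/2})\le1/8$.
- $\sum_{x\in S}\{\xi(x)-\theta_0\}\ge-4\sqrt n$. Since $\tilde u\in\mathcal G$, this fails with probability at most $1/4$, by Chebyshev's inequality.

The first two events and (11) make the run blind. On the third, (10) is at least $-10n\gamma^2-16\sqrt n\gamma\ge-1-74n\gamma^2$. Therefore, uniformly in $J$, the data and the scheme,
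$$\mathbb P(\text{blind})\ge\exp(-4-T-74n\gamma^2).\tag{12}$$

**Step 5: large ensembles.** Let $M\ge L$ and $\lambda=\log(eM/L)\in[1,L]$. Take $r^2=C_2\lambda$, with $C_2\ge48$ large enough that $T\le L/4$. This is possible because $M=Le^{\lambda-1}$. Take $74n\gamma^2=L/4$.

If $C_0\ge64C_2$, then $p\le\lambda/(4L)\le1/4$. Since $(eL/\lambda)^\lambda\ge\max(eL,e^\lambda)$,
$$Mp^{r^2/8}\le M\{\lambda/(eL)\}^{6\lambda}\le e^{-4\lambda-2}\le1/8.$$
So (8) holds. By (12), the run is blind with probability at least $e^{-4-L/2}\ge2\delta$. Now (9) gives
$$\varepsilon^*\ge c\min\Big\{\sqrt{\frac Ln},\ \frac{dL}{n\lambda}\Big\}.\tag{13}$$
Together with Step 1, this proves the theorem for $M>L$.

**Step 6: small ensembles.** Let $M\le L$, $q=\kappa d/\sqrt{Mn}$ and $q_+=\max(q,1)$. For a large constant $C_3$, put
$$r=C_3\,\delta^{1/(M-1)}\sqrt{q_+},\qquad74n\gamma^2=(M-1)\big(1+\tfrac12\log q_+\big).$$

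Suppose first that $r\le1$. Then $74n\gamma^2\le2L$, so $\gamma\le1/8$. Condition 2 gives (8), because $64M/d\le64/C_0$. Moreover,
$$T+74n\gamma^2\le L-(M-1)(\log C_3-C-1)\le L-5.$$
By (12), the run is blind with probability at least $2\delta$. Since $\gamma d/r^2\ge cq/q_+$, (9) gives
$$\varepsilon^*\ge c\min(1,q)\sqrt{\frac{M(1+\log q_+)}n}\ge c\sqrt{\frac{M\log(1+q^2)}n}.$$
With Step 1, this is the required bound.

Suppose instead that $r>1$. As $\varepsilon^*$ is nonincreasing in $M$, we may apply (13) with $\lceil L\rceil$ members. It gives $\varepsilon^*\ge c\min\{\sqrt{L/n},\,dL/n\}$. If $q\le1$, then $r>1$ implies $\kappa\le C_3^2L$. If $q>1$, it implies $d\sqrt{M/n}>C_3^{-2}$, and hence $dL/n\ge c\sqrt{L/n}$. In both cases,
$$\varepsilon^*\ge c\min\{\sqrt{L/n},\ \kappa d/n\}\ge c(\psi-d/n).$$

**Classification.** Read a prediction $f$ as the probability $(1+f)/2$ of the label $+1$. In Step 1, Pinsker's inequality bounds the excess risk from below by $c/B$ times the squared distance. In Step 2, the asymptotic risk of a blind run is at least $B^{-1}$ times the binary entropy at $(1+b)/2$. The asymptotic risk of $bs$ is smaller than this by $B^{-1}\gamma\operatorname{artanh}b\ge b\gamma/B$. The remaining steps do not involve the loss. ∎

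### A.4 Proof of Corollary 1 and Proposition 1

**Corollary 1.** Put $x=d^2/n$ and $\phi(x)=M\log(1+\kappa^2x/M)$. By Theorem 2, $\varepsilon^*=O(d/n)$ if and only if $\min\{L,\phi(x)\}=O(x)$. Since $\phi(x)\le\kappa^2x$, this holds whenever $\min(L/x,\kappa)$ is bounded.

Conversely, suppose $\kappa\ge1$ and let $x'=\max(x,L/\kappa)$. Then
$$\phi(x')\ge M\log(1+\kappa L/M)\ge L\log2.$$
For $M\le L$, the last step uses $\log\kappa\ge2L/M$. For $M>L$, it uses concavity of the logarithm. Concavity of $\phi$ now gives $\phi(x)/x\ge\phi(x')/x'\ge(\log2)\min(L/x,\kappa)$.

So $\varepsilon^*=O(d/n)$ exactly when $\min(L/x,\kappa)$ is bounded. By its definition, $\kappa$ is bounded along a sequence exactly when $L/\log M$ is. ∎

**Proposition 1.** Let $g$ minimize $P_n\ell_f$, and put $h_f=\ell_f-\ell_g$. Let $g'$ minimize the additive objective $P_n(h_f-h_f^2/16)$. On the event (1) with $s=d$,
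$$\begin{aligned}R\Big(\frac{g+g'}2\Big)&\le R(g)+\tfrac12P(h_{g'}-h_{g'}^2/8)\\&\le R(g)+\tfrac12P_n(h_{g'}-h_{g'}^2/16)+Cd/n\\&\le R(g)+P_nh_{f^*}-P_nh_{f^*}^2/32+Cd/n\\&\le R(f^*)+Cd/n.\end{aligned}$$
The first line is Condition 1. The third uses the optimality of $g'$ and $P_nh_{f^*}\ge0$. ∎

### A.5 Proof of Theorem 3

**Part (i).** Let $X$ be uniform on $[-1,1]$, let $Y=0$, and put $\gamma=\alpha/(7M\sqrt n)$. The class consists of $f_\pm(x)=\sqrt{(1\pm x)/2}$ and the constant $\sqrt{1/2-\gamma}$. Their losses are $(1\pm x)/8$ and $1/8-\gamma/4$, so $E(f_\pm)=\gamma/4$.

Condition on the sample weights, and let $\bar X_m$ be the weighted mean of the inputs for member $m$. This member equals $f_-$ if $\bar X_m>2\gamma$, and $f_+$ if $\bar X_m<-2\gamma$.

The variable $\bar X_m$ is symmetric and log-concave, with variance at least $1/(3n)$. A log-concave density is bounded by the reciprocal of its standard deviation. Hence $\Pr(\bar X_m>2\gamma)\ge1/2-2\gamma\sqrt{3n}$.

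The weights are nonnegative, so these $M$ events are increasing in the inputs. By Harris's inequality, the probability of their intersection is at least the product of their probabilities. The same holds with the opposite sign. All members therefore equal $f_-$, or all equal $f_+$, with probability at least
$$2\big(1/2-2\gamma\sqrt{3n}\big)^M\ge(1-\alpha)2^{1-M}.$$
On this event, every convex combination has excess risk $\gamma/4$.

**Part (ii).** The claim is trivial if $n<M$. Otherwise, train the members on disjoint blocks of size $N=\lfloor n/M\rfloor$. Average the two members whose empirical distance on the first block is largest.

With probability at least $1-e^{-t}$, (1) holds on all blocks with $s=d+t+\log M$. Lemma 1 then applies with $\epsilon=s/N$ and $O_m=E+\nu_m$, where $\nu_m(f)=(P_m-P)(\ell_f-\ell_{f^*})$ is computed on block $m$. Part (a) of the lemma gives $E(g)+\nu_m(g)\le C\eta$ for all $m$. By part (b), it is enough that $\nu_m(g)\ge-4/N$ for some $m\ge2$.

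Given $g$, these $M-1$ events are independent. We claim that each has probability at least $1/2$. Indeed, $N\nu_m(g)$ is a sum of independent, identically distributed centered variables bounded by $2$. Let $\sigma^2$ be its variance. If $\sigma\le4$, the claim follows from Cantelli's inequality. If $\sigma>4$, the Berry–Esseen inequality with constant $1/2$ bounds the probability from below by
$$\Pr\{\mathcal N(0,1)\le4/\sigma\}-1/\sigma\ge1/2+0.34\cdot4/\sigma-1/\sigma\ge1/2.$$
All $M-1$ events therefore fail with probability at most $2^{1-M}$. ∎
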